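# A Short Adjoint Proof of the Trajectory Decomposition for Online Neural ODE Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lyapunov analysis of online Neural ODE training in Patil (2026) rests on a decomposition: the adjoint gradient is a positive semi-definite operator applied to the parameter error, up to an explicitly bounded perturbation. The original proof converts the gradient to forward-sensitivity form and then compares the transition matrices of two linearizations. We prove the same theorem, with the same regressor, remainder, and constants, without either step. Differentiating the product of the regressor and the adjoint state gives the decomposition at once, and the perturbation is bounded pointwise. We also show that the decomposition holds, with the same bound, for the computable Gauss–Newton matrix. This gives the stability theorem for the stored-segment method NODE-CL without its three mismatch constants.

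## 1 Introduction

An adaptive law is easiest to certify when its update is a Gram matrix times the parameter error plus a small remainder. For a Neural ODE trained on a trajectory loss (Chen et al., 2018), this form is not evident, because the gradient comes from a nonlinear forward solve followed by a backward adjoint solve. The main theorem of Patil (2026, Theorem 1) establishes it. The rollout error is written as $e=-(W\tilde\theta+d)$, where $\tilde\theta$ is the parameter error, and the negative gradient is shown to be close to $(\int W^\top W)\tilde\theta$.

The representation of $e$ follows directly from a mean-value linearization, so the work lies in the statement about the gradient. The original argument (Patil, 2026, Appendices G and H) has four steps:

1. Rewrite the adjoint gradient in terms of the forward sensitivity $S$.
2. Represent $S$ and $W$ through two different transition matrices.
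3. Derive and estimate a differential equation for the difference of those matrices.
4. Integrate that estimate to bound $S-W$.

We replace all four by the product rule for $W^\top\nu$, where $\nu$ is the adjoint state.

**Contributions.** First, we prove the decomposition exactly as originally stated. The estimate uses no forward sensitivity and no comparison of flows, and the rollout error is bounded once instead of twice. Second, we obtain the NODE-CL guarantee (Patil, 2026, Theorem 2) without its Gauss–Newton mismatch lemma, under a weaker gain condition and with a better rate. No result of that paper is assumed.

**Related work.** The setting, both original theorems, and the only earlier proofs we know are due to Patil (2026). We keep that paper's first-exit argument, its representation of $e$, and its Lyapunov function and use of Young's inequality. NODE-CL builds on concurrent learning (Chowdhary & Johnson, 2011) and its least-squares version for deep networks (Hart et al., 2025), with a projection of the type in Lavretsky & Wise (2013).

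The identity we use is classical in a posteriori error analysis, where the error in a functional is expressed as the defect of an approximate solution weighted by an adjoint solution (Estep, 1995; Pierce & Giles, 2000; Becker & Rannacher, 2001; Cao & Petzold, 2004). Kehlet & Logg (2015, Theorem 1) give a concise ODE version. Its zero-defect case is the usual derivation of the adjoint gradient, which is how Patil (2026, Appendix G) uses it. Our observation is that it can be applied to $W$, viewed as an approximate solution of the sensitivity equation. Section 2 fixes the setting, Section 3 states the results, and the appendices contain the proofs.

## 2 Problem Formulation

We use the setting and notation of Patil (2026). The plant is

$$\ddot x=f(X)+g(X)u,\qquad X\triangleq[x^\top\ \dot x^\top]^\top\in\mathbb R^{2n},$$

with $f$ unknown and $g$ and $u$ known. Put $B\triangleq[0\ \ I_n]^\top$. Norms are Euclidean or induced, so $\|B\|=1$.

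**Assumption 1.** The input is measurable, and $\|u(t)\|\le\bar u$ and $\|X(t)\|\le\bar X$ at all times.

**Assumption 2.** The function $f$ is $C^1$. The function $g$ and the network $\Phi:\mathbb R^{2n}\times\mathbb R^p\to\mathbb R^n$ are $C^2$.

For margins $\varpi,\epsilon_\theta>0$, let $\Omega\subset\mathbb R^{2n}$ and $\Theta_\epsilon\subset\mathbb R^p$ be the closed balls about the origin of radii $\bar X+\varpi$ and $\bar\theta+\epsilon_\theta$. The ideal parameter satisfies $\|\theta^*\|\le\bar\theta$ and

$$f(X)=\Phi(X,\theta^*)+\varepsilon(X),\qquad\|\varepsilon(X)\|\le\bar\varepsilon\quad\text{on }\Omega .$$

An estimate $\hat\theta\in\Theta_\epsilon$ has error $\tilde\theta\triangleq\theta^*-\hat\theta$, with $\|\tilde\theta\|\le\bar{\tilde\theta}\triangleq2\bar\theta+\epsilon_\theta$.

For $\chi=[\chi_x^\top\ \chi_v^\top]^\top$, the model vector field is

$$F(\chi,\theta,\tau)\triangleq\begin{bmatrix}\chi_v\\ \Phi(\chi,\theta)+g(\chi)u(\tau)\end{bmatrix}.$$

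Write $\Phi'\triangleq\partial_\theta\Phi$. Fix positive constants such that, on $\Omega\times\Theta_\epsilon$,

$$\|\Phi'\|\le\bar\upsilon,\quad\|\partial_\theta^2\Phi\|\le c_{\theta\theta},\quad\|\partial_X\partial_\theta\Phi\|\le c_{X\theta},\quad\|\partial_\chi F\|\le L_F,\quad\|\partial_\chi^2F\|\le L_{FX}.\tag{1}$$

With $\kappa_\tau\triangleq(\mathrm e^{L_F\tau}-1)/L_F$, the window condition on a horizon $T>0$ is

$$\kappa_T\big(\bar\upsilon\bar{\tilde\theta}+\bar\varepsilon\big)<\varpi.\tag{2}$$

Section 3 analyzes the gradient on such a window.

## 3 Method: From the Adjoint State to NODE-CL

The argument has two stages. The first treats a single window and gives the main theorem. The second averages over stored segments and certifies the online update.

### 3.1 Stage I: decomposition of the adjoint gradient

Translate the window $[t-T,t]$ to $[0,T]$ and freeze $\hat\theta=\hat\theta(t)$. Dots on window quantities denote $d/d\tau$, and integrals without limits are over the window. The rollout, its error, and the loss are

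$$\dot{\hat X}=F(\hat X,\hat\theta,\tau),\quad\hat X(0)=X(0),\qquad e\triangleq\hat X-X,\qquad\mathcal E_T\triangleq\tfrac12\int\|e\|^2 .$$

Let $A\triangleq\partial_\chi F(\hat X,\hat\theta,\tau)$ and $J\triangleq B\Phi'(\hat X,\hat\theta)$. The adjoint state and the adjoint gradient signal are

$$\dot\nu=-A^\top\nu-e,\quad\nu(T)=0,\qquad\Xi_a\triangleq-\int J^\top\nu.\tag{3}$$

As usual, $\Xi_a=-\nabla_{\hat\theta}\mathcal E_T$. Appendix A recovers this as a by-product.

To define the regressor, set

$$\bar A\triangleq\int_0^1\partial_\chi F(X+se,\hat\theta,\tau)\,ds,\qquad\bar J\triangleq B\Phi'(X,\hat\theta),$$

and let $R\triangleq\Phi(X,\theta^*)-\Phi(X,\hat\theta)-\Phi'(X,\hat\theta)\tilde\theta$. The regressor $W$ and remainder $d$ solve

$$\dot W=\bar AW+\bar J,\qquad\dot d=\bar Ad+B\big(R+\varepsilon(X)\big),\qquad W(0)=0,\quad d(0)=0.\tag{4}$$

These are the $W$ and $d$ of Patil (2026, Appendix H), where they are written as variation-of-constants integrals. The constants are also unchanged:

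$$\bar w\triangleq\bar\upsilon\kappa_T,\qquad d_2\triangleq\tfrac12c_{\theta\theta}\kappa_T,\qquad d_0\triangleq\bar\varepsilon\kappa_T,\qquad w_e\triangleq\bar w+d_2\bar{\tilde\theta},$$

$$K\triangleq c_{X\theta}+L_{FX}T\bar\upsilon,\qquad D_S\triangleq KT\mathrm e^{L_FT},$$

$$b_1\triangleq T(\bar wd_2+D_Sw_e^2),\qquad b_2\triangleq2TD_Sw_ed_0,\qquad b_3\triangleq Td_0(\bar w+D_Sd_0).\tag{5}$$

By inspection, $b_1=O(T\kappa_T^2)$ over the horizons allowed by (2), $b_2$ is proportional to $\bar\varepsilon$, and $b_3$ vanishes with $\bar\varepsilon$.

**Theorem 1** (Patil, 2026, Theorem 1). *Suppose Assumptions 1 and 2 and condition (2) hold, and $\hat\theta\in\Theta_\epsilon$. Then the rollout stays in $\Omega$, $e=-(W\tilde\theta+d)$ throughout the window, and*

$$\Xi_a=H\tilde\theta+\eta_a,\qquad H\triangleq\int W^\top W\succeq0,\qquad\|H\|\le T\bar w^2,$$

*where*

$$\|\eta_a\|\le b_1\|\tilde\theta\|^2+b_2\|\tilde\theta\|+b_3.\tag{6}$$

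The proof is in Appendix A. Integrating the derivative of $W^\top\nu$ gives

$$\Xi_a=-\int W^\top e+\int Q^\top\nu,\qquad Q\triangleq(\bar A-A)W+(\bar J-J).\tag{7}$$

The first term is $H\tilde\theta+\int W^\top d$. In the second, both $Q$ and $\nu$ are of the order of the rollout error, so their product is quadratic in it. The proof in fact gives (6) with $w_e$ replaced by the smaller $\bar w$. Section 3.2 turns to stored segments.

### 3.2 Stage II: the stored-segment guarantee

NODE-CL drives its gain by the Gauss–Newton matrix $G\triangleq\int S^\top S$, where $S\triangleq\partial\hat X/\partial\hat\theta$. There is no need to compare $G$ with $H$, because either can serve as the operator in the decomposition.

**Proposition 1.** *Under the hypotheses of Theorem 1, $\|\Xi_a-G\tilde\theta\|\le b_1\|\tilde\theta\|^2+b_2\|\tilde\theta\|+b_3$.*

The proof is in Appendix B.

Let $\mathcal S(t)$ be a nonempty finite set of recorded segments of length $T_s$, piecewise constant in $t$. Let $\Xi_{\mathcal S}$, $H_{\mathcal S}$, and $G_{\mathcal S}$ be the averages of $\Xi_a$, $H$, and $G$ over these segments, all evaluated at $\hat\theta(t)$. The NODE-CL law is

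$$\dot{\hat\theta}=\operatorname{proj}_\Gamma\big(\hat\theta,\ \alpha\Xi_{\mathcal S}-k_\sigma\hat\theta\big),\qquad\dot\Gamma=\beta_0\Gamma(I-\Gamma/\bar\lambda)-\varsigma\,\Gamma G_{\mathcal S}\Gamma,\tag{8}$$

with $\beta_0>0$ and $0<\underline\lambda<\bar\lambda/2$. The gate $\varsigma$ is $\lambda_{\min}(\Gamma)/\underline\lambda-1$ clipped to $[0,1]$. Because the parameter set is a ball, the gain-metric projection of Patil (2026, Appendix D) can be written as extra leakage:

$$\operatorname{proj}_\Gamma(\theta,y)=\Gamma(y-\mu\theta),\qquad\mu\triangleq\begin{cases}p_c(\theta)\,\dfrac{\max\{\theta^\top\Gamma y,0\}}{\theta^\top\Gamma\theta},&\|\theta\|>\bar\theta,\\[2mm]0,&\|\theta\|\le\bar\theta,\end{cases}\tag{9}$$

where $p_c(\theta)\triangleq(\|\theta\|^2-\bar\theta^2)/(2\epsilon_\theta\bar\theta+\epsilon_\theta^2)$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and take (2) and (5) at $T=T_s$. Start (8) at time $t_s$ with $\hat\theta(t_s)\in\Theta_\epsilon$ and $\underline\lambda I\preceq\Gamma(t_s)\preceq\bar\lambda I$. Assume*

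$$\alpha>\tfrac12,\qquad k_\sigma>2\alpha(b_1\bar{\tilde\theta}+b_2).\tag{10}$$

*Then $\hat\theta(t)\in\Theta_\epsilon$ and $\underline\lambda I\preceq\Gamma(t)\preceq\bar\lambda I$ for all $t\ge t_s$. Let $\varphi\ge0$ be such that, at each $t\ge t_s$, either $H_{\mathcal S}\succeq\varphi I$ or $G_{\mathcal S}\succeq\varphi I$ (the choice $\varphi=0$ always qualifies). Put*

$$k\triangleq\tfrac{k_\sigma}2-\alpha(b_1\bar{\tilde\theta}+b_2)+(\alpha-\tfrac12)\varphi,\qquad c_a\triangleq k_\sigma\bar\theta^2+\frac{\alpha^2b_3^2}{k_\sigma}.$$

*Then, for all $t\ge t_s$,*

$$\|\tilde\theta(t)\|^2\le\frac{\bar\lambda}{\underline\lambda}\Big(\|\tilde\theta(t_s)\|^2\,\mathrm e^{-2k\underline\lambda(t-t_s)}+\frac{c_a}k\Big).\tag{11}$$

*In particular, $\limsup_{t\to\infty}\|\tilde\theta(t)\|^2\le\bar\lambda c_a/(\underline\lambda k)$.*

The proof is in Appendix B. Theorem 2 of Patil (2026) adds a positive mismatch term $\gamma=g_2\bar{\tilde\theta}^2+g_1\bar{\tilde\theta}+g_0$ to the threshold for $k_\sigma$ in (10). It assumes $H_{\mathcal S}\succeq\varphi I$ and concludes (11) with $k-\gamma/2$ in place of $k$. The right side of (11) decreases in $k$, so that theorem follows from ours. In addition, excitation can now be checked on the computable matrix $G_{\mathcal S}$ with no loss in $\varphi$.

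## 4 Conclusion

The trajectory decomposition follows from pairing the regressor with the adjoint state that already defines the gradient. Its Gauss–Newton version shows that the adaptive gain of NODE-CL needs no extra leakage to cover the mismatch between the two operators. As in the original paper, the results concern continuous-time laws with exact state measurements, and the gain conditions are only sufficient.

### Reproducibility statement

The paper contains no experiments. Besides calculus, the proofs use Gronwall's inequality and the standard theorems on existence, uniqueness, continuation, and differentiable parameter dependence for ODEs with bounded measurable inputs (Sontag, 1998). Differential equations and inequalities are understood almost everywhere.

## A Proof of the Trajectory Decomposition

This appendix proves Theorem 1. We use Gronwall's inequality in the following form: if $\dot y=My+h$ with $y(0)=0$ and $\|M\|\le L_F$, then

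$$\|y(\tau)\|\le\int_0^\tau\mathrm e^{L_F(\tau-s)}\|h(s)\|\,ds\le\kappa_\tau\sup\|h\|.\tag{12}$$

Note that $\kappa_\tau\le T\mathrm e^{L_F\tau}$ for $\tau\in[0,T]$. Write $z\triangleq\|\tilde\theta\|$ and $\bar e\triangleq\bar wz+d_0$, so that $\bar e<\varpi$ by (2).

**The rollout error.** Subtracting the plant from the model gives

$$\dot e=\bar Ae-B\delta,\qquad\delta\triangleq f(X)-\Phi(X,\hat\theta)=\Phi'(X,\hat\theta)\tilde\theta+R+\varepsilon(X).$$

The mean value inequality gives $\|\delta\|\le\bar\upsilon z+\bar\varepsilon$, and Taylor's theorem gives $\|R\|\le\frac12c_{\theta\theta}z^2$. As long as $\|e\|\le\varpi$, the segment from $X$ to $\hat X$ lies in $\Omega$, so $\|\bar A\|\le L_F$ and (12) yields $\|e\|\le\bar e<\varpi$. Hence $\|e\|$ never reaches $\varpi$, and the rollout exists with $\|e\|\le\bar e$ on the whole window.

By (4), $-(W\tilde\theta+d)$ solves the same linear initial value problem as $e$, so the two are equal. Applying (12) to (4) gives

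$$\|W(\tau)\|\le\bar\upsilon\kappa_\tau\le\bar w,\qquad\|d\|\le d_2z^2+d_0.\tag{13}$$

In particular, the Gram matrix $H$ satisfies $0\preceq H\preceq T\bar w^2I$.

**The pairing.** By (4) and the definition of $Q$ in (7), $\dot W=AW+J+Q$. Together with (3), this gives

$$\frac d{d\tau}\big(W^\top\nu\big)=J^\top\nu+Q^\top\nu-W^\top e.\tag{14}$$

The left side integrates to zero, because $W(0)=0$ and $\nu(T)=0$. This proves (7). Substituting $e=-(W\tilde\theta+d)$ gives

$$\Xi_a=H\tilde\theta+\eta_a,\qquad\eta_a=\int\big(W^\top d+Q^\top\nu\big).$$

**The bound.** By (1), $\|\bar A-A\|\le L_{FX}\bar e$ and $\|\bar J-J\|\le c_{X\theta}\bar e$. With (13), these bound $Q$, while (12) in reversed time bounds $\nu$:

$$\|Q(\tau)\|\le(L_{FX}\bar\upsilon\kappa_\tau+c_{X\theta})\,\bar e\le K\bar e\,\mathrm e^{L_F\tau},\qquad\|\nu(\tau)\|\le\kappa_{T-\tau}\,\bar e\le T\bar e\,\mathrm e^{L_F(T-\tau)}.\tag{15}$$

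The product of the two right sides is exactly $D_S\bar e^2$. Therefore

$$\|\eta_a\|\le T\big[\bar w(d_2z^2+d_0)+D_S(\bar wz+d_0)^2\big]\le b_1z^2+b_2z+b_3,\tag{16}$$

where the last step expands the square and uses $\bar w\le w_e$. ∎

*Remark.* The sensitivity solves $\dot S=AS+J$ with $S(0)=0$. Hence (14) also holds with $S$ in place of $W$ and $0$ in place of $Q$. Integrating it confirms that

$$\Xi_a=-\int S^\top e=-\nabla_{\hat\theta}\mathcal E_T.\tag{17}$$

## B Gauss–Newton Decomposition and Proof of the NODE-CL Guarantee

This appendix proves Proposition 1 and then Theorem 2, in the notation of Appendix A.

*Proof of Proposition 1.* The vector $q\triangleq(W-S)\tilde\theta$ solves $\dot q=Aq+Q\tilde\theta$ with $q(0)=0$. By (12) and (15), $\|q\|\le D_S\bar ez$ and $\|S\|\le\bar w$. Since $-e=S\tilde\theta+q+d$, equation (17) gives

$$\|\Xi_a-G\tilde\theta\|=\Big\|\int S^\top(d+q)\Big\|\le T\big[\bar w(d_2z^2+d_0)+D_S\,\bar e\,\bar wz\big].$$

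As $\bar wz\le\bar e$, this is at most the middle expression in (16). ∎

*Proof of Theorem 2.* Between changes of $\mathcal S$, the right side of (8) is locally Lipschitz for $\Gamma\succ0$ and $\hat\theta$ in a neighborhood of $\Theta_\epsilon$. We work on the maximal interval of existence in this domain.

**Invariance.** If $\|\hat\theta\|\ge\bar\theta+\epsilon_\theta$, then $p_c(\hat\theta)\ge1$, and (9) gives $\hat\theta^\top\dot{\hat\theta}\le0$. So $\hat\theta$ stays in $\Theta_\epsilon$. The matrix $P\triangleq\Gamma^{-1}$ satisfies

$$\dot P=-\beta_0(P-I/\bar\lambda)+\varsigma G_{\mathcal S}.$$

Thus $\mathrm e^{\beta_0t}(P-I/\bar\lambda)$ is nondecreasing in the semi-definite order. It follows that $P\succeq I/\bar\lambda$, and hence $\dot P\preceq\varsigma G_{\mathcal S}\preceq G_{\mathcal S}$.

On any interval where $\lambda_{\max}(P)>1/\underline\lambda$, the gate vanishes and $\dot P\preceq0$. So $\lambda_{\max}(P)$ cannot rise above $1/\underline\lambda$. This proves the bounds on $\Gamma$. The solution stays in a compact subset of the domain and therefore exists for all $t\ge t_s$.

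**Decay.** Put $b(z)\triangleq b_1z^2+b_2z+b_3$. Averaging Proposition 1 and Theorem 1 over the segments gives

$$\tilde\theta^\top G_{\mathcal S}\tilde\theta\le\tilde\theta^\top\Xi_{\mathcal S}+z\,b(z),\qquad\tilde\theta^\top\Xi_{\mathcal S}\ge\varphi z^2-z\,b(z).\tag{18}$$

The second inequality uses whichever of $H_{\mathcal S}$ and $G_{\mathcal S}$ dominates $\varphi I$.

The projection term has a favorable sign, $\mu\,\tilde\theta^\top\hat\theta\le0$. Indeed, $\mu>0$ requires $\|\hat\theta\|>\bar\theta$, and then $\tilde\theta^\top\hat\theta\le(\bar\theta-\|\hat\theta\|)\|\hat\theta\|<0$. For $V\triangleq\frac12\tilde\theta^\top P\tilde\theta$, we obtain from (8), (9), and (18)

$$\begin{aligned}\dot V&\le-\alpha\,\tilde\theta^\top\Xi_{\mathcal S}+\tfrac12\tilde\theta^\top G_{\mathcal S}\tilde\theta+k_\sigma\tilde\theta^\top\hat\theta\\&\le-(\alpha-\tfrac12)\,\tilde\theta^\top\Xi_{\mathcal S}+\tfrac12z\,b(z)+k_\sigma(\bar\theta z-z^2)\\&\le-(\alpha-\tfrac12)\varphi z^2+\alpha z\,b(z)+k_\sigma(\bar\theta z-z^2).\end{aligned}$$

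Now use $z^3\le\bar{\tilde\theta}z^2$ and the Young inequalities

$$k_\sigma\bar\theta z\le\tfrac{k_\sigma}4z^2+k_\sigma\bar\theta^2,\qquad\alpha b_3z\le\tfrac{k_\sigma}4z^2+\frac{\alpha^2b_3^2}{k_\sigma}.$$

The result is $\dot V\le-kz^2+c_a$, where $k>0$ by (10). Since $2\underline\lambda V\le z^2\le2\bar\lambda V$, we have $\dot V\le-2k\underline\lambda V+c_a$, and so

$$V(t)\le V(t_s)\,\mathrm e^{-2k\underline\lambda(t-t_s)}+\frac{c_a}{2k\underline\lambda}.$$

The same two-sided bound on $z^2$ converts this into (11). ∎
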